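# Exact ratio preservation via outliers is hard in one, two and three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fair $k$-center clustering in which outliers are discarded so that every cluster matches a target color ratio exactly. Arutyunova et al. recently introduced this model and gave a $4$-approximation for ratios $1:t_2:\ldots:t_m$ in arbitrary metric spaces.

We show that, under the Exponential Time Hypothesis, the factor $4$ is optimal already in $\mathbb R^3$ with the $\ell_1$-distance. It is NP-hard to beat the factor $3$ in the Euclidean plane and on trees, and to beat the factor $2$ on the real line. These lower bounds use the ratio $1:\ldots:1$, with the number of colors being part of the input.

We give matching algorithms on the line for all ratios, and on trees for ratios $1:t_2:\ldots:t_m$. For the latter ratios, the planar bound is tight if slightly more than $k$ centers may be opened.

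## 1 Introduction

In the fair clustering model of Chierichetti, Kumar, Lattanzi, and Vassilvitskii [7], points have colors, and all clusters must contain the colors in the same proportions. Real data rarely allows this exactly. Arutyunova, Fast, Hennes, Krollmann, Schmidt, and Schmidt [4] therefore let the user name a target ratio $t_1:\ldots:t_m$. The minority color is clustered completely, and the algorithm decides which surplus points of the other colors become outliers.

For $t_1=1$, their algorithm attaches suitable partners to every minority point and then clusters the minority points. Each step costs at most twice the optimal radius, which gives a $4$-approximation. An example in [4] shows that this analysis is tight. It leaves open whether a different algorithm does better. It also leaves open whether geometry helps, as one might hope for data given by a few numerical features.

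To see where the difficulty lies, let us consider a simple case. Take a tree that consists of a hub and many legs of length $3$. On each leg, place many points of every color at distance $1$ from the hub. Now make every color except the minority one point short, and offer replacements at the tips of some legs. A center at the hub serves all legs with radius $3$. A smaller radius requires centers on legs whose tips together offer every missing color. Choosing the outliers thus contains a hitting set problem, although clustering the minority points is trivial.

We develop this observation into the results of Table 1.

**Table 1.** Summary of our results. Lower bounds are for the ratio $1:\ldots:1$ with unboundedly many colors. The first upper bound holds for all ratios and both outlier cases of Section 1.2. The others are for $t_1=1$ and one-sided outliers.

| space | lower bound | upper bound |
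|---|---|---|
| line | $2$, NP-hard (Theorem 2.3) | $2$ (Theorem 3.1) |
| trees | $3$, NP-hard (Theorem 2.4) | $3$ (Theorem 3.2) |
| $\mathbb R^2$ with $\ell_1$ or $\ell_2$ | $3$, NP-hard even with $\beta k$ centers, $\beta<4/3$ (Theorem 2.4) | $3$ with $\beta k$ centers, $\beta>1$ (Theorem 3.2) |
| $\mathbb R^3$ with $\ell_1$ | $4$, under ETH (Theorem 2.6) | $4$ [4] |

The last row is our main result, and it has to overcome an obstacle. In fixed dimension, the shifting technique [13] covers the minority points with almost optimal radius and almost $k$ centers, which leads to a factor close to $3$. Hard instances can therefore only have a vanishing gap in the number of centers. We amplify such a gap with a hitting set instance whose size is roughly exponential in the inverse of the gap. In three dimensions, the gap is large enough to keep this size subexponential.

The first row shows that the hardness comes from combining fairness with outliers. Without outliers, the problem on the line is solvable in polynomial time (Section 3). One outlier per color suffices for our lower bound.

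### 1.1 Related work

**Exact representation.** Fairlets go back to [7]. Without outliers, Bercea et al. [5] give a $5$-approximation for arbitrary ratios. With outliers, [4] obtains the factor $4$ for $t_1=1$, the factor $14$ for general ratios, and the factor $11$ for the ratio $1:1$ with outliers in both colors. Kar, Roy, and Sahu [15] study parameterized approximation for group-fair $k$-center in Euclidean space.

**Lower bounds.** The lower bound of $2$ for metric $k$-center [12] carries over by replacing every point with a fairlet. We know of no larger published bound for the model of [4]. A lower bound of $3$ is known for three related problems: fair assignment to fixed centers [5], $k$-center with quotas on the colors of the centers [21], and fair $k$-means with overlapping groups, even on the line [6].

**Techniques.** Using one color per edge of a covering instance is an idea from the hardness proof for colorful $k$-center by Anegg et al. [2]. Clusters need not be balanced in that problem, whereas we have to move surplus points between clusters. Drawing vertex cover instances with subdivided edges follows Feder and Greene [11]. Our hitting set instances follow the label cover reductions of [9, 17].

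### 1.2 Definitions

We use the notation of [4]. An instance consists of $n$ points $P$ with distances $d$, color classes $H_1,\ldots,H_m$ of which $H_1$ is smallest, coprime integers $t_1,\ldots,t_m\ge1$, and a number $k$. A *fairlet* is a set with exactly $t_i$ points of color $i$ for every $i$.

**Definition 1.1.** A *solution* consists of at most $k$ centers from $P$ and at least $q$ disjoint fairlets, each assigned to a center. The remaining points are *outliers*. The *cost* is the largest distance from an assigned point to its center, and $\mathrm{OPT}$ is the minimum cost.

In the *one-sided* case, $q=|H_1|/t_1$. In the *two-sided* case, a bound $z$ on the number of outliers is given, and $q=\lceil (n-z)/\sum_i t_i\rceil$. We assume that a solution exists. A solution is *center-aware* if every center lies in its own cluster.

Our reductions produce one-sided instances, which are special two-sided ones. Yes-instances have a center-aware solution of cost at most $1$, and the bounds for no-instances apply to all solutions. The lower bounds thus hold with and without center-awareness.

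For convenience, we let several points share a location. An arbitrarily small perturbation makes all points distinct and all coordinates rational.

## 2 The lower bounds

The results for trees, the plane and $\mathbb R^3$ share a framework. A *frame* consists of a set $W$ of *sites*, a *root* $w_0\in W$, a set $F$ of *stations*, and a subset $U\subseteq W$. Each $u\in U$ has two further locations with
$$d(u,\operatorname{knee}(u))=d(\operatorname{knee}(u),\operatorname{tip}(u))=1 .$$
The site $u$, its knee and its tip form the *spoke* of $u$. A site and a station are *adjacent* if their distance is at most $1$.

Let $\mathcal E$ be a family of nonempty subsets of $U$, and let $M=|F|+1$. We define an instance with ratio $1:\ldots:1$. Its colors are red, gray, and one color for each $e\in\mathcal E$.

- Every site holds $M$ points of every color, except that $w_0$ holds only $M-1$ points of each color $e\in\mathcal E$.
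- Every station and every knee holds one gray point.
- The tip of $u$ holds one point of color $e$ for each $e\ni u$.

Red is a smallest class, and we take it as $H_1$. A *hitting set* of $\mathcal E$ is a set that meets every $e\in\mathcal E$.

**Lemma 2.1.**

(a) *Let $C\subseteq F$ be such that every site is adjacent to a station in $C$. Let $Q\subseteq U$ be a hitting set of $\mathcal E$ such that each $u\in Q$ is joined to $w_0$ by a path that alternates between sites and adjacent stations of $C$. Then there is a center-aware solution of cost at most $1$ with at most $|C|+|Q|$ centers.*

(b) *In every solution of cost $\rho$, the sites whose tips are within distance $\rho$ of a center form a hitting set of $\mathcal E$.*

We combine frames with the following hitting set instances. For constant $\delta$, such a gap is known from [9]. We also need the dependence on $\delta$.

**Lemma 2.2.** *Given a 3-SAT formula $\Phi$ with $s$ clauses and $\delta\in(0,1/2]$, one can compute in time $s^{O(\log(1/\delta))}\,2^{O(\delta^{-1}\log^2(1/\delta))}$ a hypergraph $(V,\mathcal E)$ with nonempty edges of size $O(\delta^{-1}\log(1/\delta))$ such that:*

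- *if $\Phi$ is satisfiable, some hitting set has at most $\delta|V|$ vertices;*
- *otherwise, every hitting set has more than $(1-\delta)|V|$ vertices.*

Both lemmas are proved in Appendix A.

### 2.1 The line

There is no room for spokes on the line, so we reduce from vertex cover directly. Let $G$ be a graph on $\{1,\ldots,N\}$ and let $\tau$ be the size of the desired cover. We use the integer locations $-1,\ldots,2N+1$, where $2i-1$ represents vertex $i$.

- Every even location holds three red points. These form $H_1$.
- Each of $1,3,\ldots,2N-1$ holds three blue and three green points. Location $-1$ holds one blue and two green points, and $2N+1$ holds two blue points and one green point.
- Every edge $e=\{i,j\}$ with $i<j$ has its own color. Inside $[2i,2j-2]$, there are two points of this color at each even location and one at each odd location. There are four at each of $2i-2$ and $2j$, and three at every other even location.

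Set $k=N+1+\tau$. Blue and green force a center at every even location. The interval $[2i,2j-2]$ is one point short of color $e$, and only a center at $2i-1$ or $2j-1$ can make up for this. The analysis is given in Appendix B.

**Theorem 2.3.** *For every $\varepsilon>0$, it is NP-hard to approximate $1:\ldots:1$-fair $k$-center with outliers on the line within $2-\varepsilon$, when $m$ is part of the input. This holds even if $|H_i|\le|H_1|+1$ for all $i$.*

### 2.2 Trees and the plane

For trees, we use the frame from the introduction. It has one station, from which the spokes leave as paths of three unit edges, and any site serves as the root.

In the plane, a station can carry only a few well-separated spokes. We therefore need many stations, and a solution of large radius could move their centers to the tips. To prevent this, the spokes must outnumber the stations. We achieve this by tilting them.

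Let $h=\sqrt{35}/6$ for $\ell_2$ and $h=5/6$ for $\ell_1$, so that $(\pm\frac16,\pm h)$ are unit vectors. For an integer $g$, the frame is built as follows.

- For $0\le j<3g$, there is a station at $(2j,0)$ and a site without a spoke at $(2j+1,0)$. The root is $(1,0)$.
- For $0\le i<g$, two spokes leave $(6i,0)$ in the directions $(-\frac16,\pm h)$, and two leave $(6i+2,0)$ in the directions $(\frac16,\pm h)$. Site, knee and tip are at distances $1$, $2$ and $3$ from the station.

This gives $4g$ spokes on $3g$ stations. In Appendix C, we show that every tip has distance at least $3$ from all locations outside its spoke, and we deduce the following.

**Theorem 2.4.** *Let $\varepsilon>0$ and $1\le\beta<4/3$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for $1:\ldots:1$-fair $k$-center with outliers, with $m$ part of the input, achieves cost $(3-\varepsilon)\mathrm{OPT}$ using at most $\beta k$ centers. This holds on trees and in $\mathbb R^2$ with the $\ell_1$- or the $\ell_2$-distance.*

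### 2.3 Three dimensions

To exclude radius $3$, it must also be hard to find few stations that are adjacent to all sites. We therefore build frames from vertex cover instances. Let $\operatorname{vc}(G)$ denote the size of a minimum vertex cover of $G$.

**Lemma 2.5.** *Let $G$ be a connected graph with $N\ge2$ vertices and maximum degree at most $3$. In polynomial time, one can construct a gadget $\Gamma$ of stations and sites in $(\mathbb Z^3,\ell_1)$, with a spoke at every site, such that:*

1. *The stations and sites are the vertices and edges of a subdivision $G'$ of $G$. Every site is adjacent to its two endpoints, and the number $\operatorname{vc}(G')-\operatorname{vc}(G)$ is known.*
2. *The gadget lies in a cube of side length $O(\sqrt N)$, and its stations and sites have distinct locations.*
3. *For every location $x$ of $\Gamma$, all sites whose tips are within distance $3$ of $x$ have a common endpoint in $G'$.*

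The gadget has size $O(N^{3/2})$. A gap of $\Omega(N)$ for $\operatorname{vc}(G)$ thus becomes a relative gap of $\Omega(N^{-1/2})$. We apply Lemma 2.2 with $\delta$ just below this relative gap and use one copy of $\Gamma$ for each vertex of the hypergraph.

For a satisfiable formula, we can afford all stations and knees in a $\delta$-fraction of the copies. For an unsatisfiable formula, radius $3$ requires a vertex cover of $G'$ in a $(1-\delta)$-fraction of the copies, which is too expensive. The details are in Appendix D.

We use the Exponential Time Hypothesis (ETH) in the equivalent form that 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$ [14].

**Theorem 2.6.** *Assume ETH and let $\varepsilon>0$. When $m$ is part of the input, there is no polynomial-time $(4-\varepsilon)$-approximation for $1:\ldots:1$-fair $k$-center with outliers in $\mathbb R^3$ with the $\ell_1$-distance.*

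## 3 Matching algorithms and further considerations

Without outliers, the line is easy. Order the fairlets of a solution by their centers. Reassigning the points of each color in sorted order does not increase the cost. We may therefore assume that the $j$-th fairlet contains the $j$-th block of $t_i$ points of each color $i$. For a given radius, each of these fairlets has an interval of admissible centers, and the intervals can be pierced greedily.

With outliers, we guess a radius $r$ and use two quantities for locations $a\le b$ of $P$.

- $\kappa_r(a,b)$ is the minimum number of points in a *chain* from $a$ to $b$, that is, an increasing sequence in $P$ with gaps at most $2r$. It is $\infty$ if there is no chain.
- $\nu_r(a,b)$ is the maximum number of disjoint fairlets, each lying within distance $r$ of some point of $P\cap[a,b]$.

**Algorithm 1:** FAIR-$k$-CENTER-ON-THE-LINE

For all pairwise distances $r$, including $0$, in increasing order:

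1. Find pairs $a_1\le b_1<a_2\le b_2<\ldots$ with $a_{j+1}-b_j>2r$ and $\sum_j\kappa_r(a_j,b_j)\le k$ that maximize $\sum_j\nu_r(a_j,b_j)$.
2. If the maximum is at least $q$, open the points of the chains, assign each of the fairlets to its best center, and stop.

**Theorem 3.1.** *On the line, Algorithm 1 is a polynomial-time $2$-approximation for every ratio $t_1:\ldots:t_m$, in both the one-sided and the two-sided case.*

On trees and in the plane, it suffices to replace the center selection of [4] by known covering algorithms.

**Theorem 3.2.** *For ratios $1:t_2:\ldots:t_m$ and one-sided outliers, cost $3\,\mathrm{OPT}$ can be achieved in polynomial time with $k$ centers on trees. In $\mathbb R^2$ with the $\ell_1$- or $\ell_2$-distance, it can be achieved with $\beta k$ centers for every fixed $\beta>1$.*

The proofs are in Appendix E. The computed solutions are not necessarily center-aware.

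Our lower bounds say nothing about a fixed number of colors. For $t_1=1$ and $k$ centers in the Euclidean plane, the best factor remains between $3$ and $4$. The proof of Theorem 2.6 does not extend to two dimensions: a planar drawing may have quadratic size, and the reduction would then no longer be subexponential.

## A Analysis of the framework

**Proof of Lemma 2.1.** (a) Pretend for the moment that the missing points at $w_0$ are present, so that every site splits into $M$ fairlets. Open the gray points at the stations of $C$ and at the knees of $Q$. Every $u\in Q$ gives one fairlet to its knee. Every site distributes its remaining fairlets among its adjacent stations in $C$ so that each receives at least one. This is possible because $M=|F|+1$.

Now treat each color $e\in\mathcal E$ separately. Choose $u\in e\cap Q$ and a simple alternating path $u=u_0,c_1,u_1,\ldots,c_\ell,u_\ell=w_0$. The cluster of $\operatorname{knee}(u)$ takes the point of color $e$ at $\operatorname{tip}(u)$ and releases one at $u_0$. For $i=1,\ldots,\ell$, the cluster of $c_i$ takes the point released at $u_{i-1}$ and releases one at $u_i$.

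All clusters remain fair and have radius at most $1$. One point of color $e$ at $w_0$ is now unused, and we may take it to be the pretended one. Finally, every nonempty cluster exchanges one of its gray points for its center, and centers with empty clusters are closed.

(b) A solution covers $M|W|$ points of each color $e$, but the sites hold only $M|W|-1$. Hence it covers a point at $\operatorname{tip}(u)$ for some $u\in e$. ∎

For Lemma 2.2 we use label cover. An instance is a bipartite graph with sides $X$ and $Y$, in which all vertices of $X$ have the same degree, together with a map $\pi_{xy}\colon[R]\to[R]$ for every edge $xy$. A labeling $\lambda$ *satisfies* $xy$ if $\pi_{xy}(\lambda(x))=\lambda(y)$.

**Theorem A.1** ([3, 20]). *Given $\Phi$ with $s$ clauses and $\sigma\in(0,1/2]$, one can compute in time $s^{O(\log(1/\sigma))}$ a label cover instance with $R\le\sigma^{-O(1)}$ such that the following holds. If $\Phi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\sigma$-fraction of them.*

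**Proof of Lemma 2.2.** Choose a prime $p\in[1/\delta,2/\delta]$, let $K=\lceil 9p/\delta\rceil$, and apply Theorem A.1 with $\sigma=\delta/(4K^2)$. Identify the labels with distinct vectors in $\mathbb F_p^D$, where $p^D\le pR$. Let $\mathcal A$ be the set of affine functions $\mathbb F_p^D\to\mathbb F_p$, so that $|\mathcal A|\le p^2R$. The values of a random $f\in\mathcal A$ at the labels are uniform and pairwise independent. For $A\subseteq\mathcal A$, let
$$L(A)=\{a\in[R]\mid f(a)\ne0\text{ for all }f\in A\}.$$

Set $V=X\times\mathcal A$ and $\omega=1+\lceil 2p\ln R\rceil$. Consider two edges $xy$ and $x'y$, possibly equal, and nonempty sets $A,A'\subseteq\mathcal A$ of size at most $\omega$. We add $(\{x\}\times A)\cup(\{x'\}\times A')$ to $\mathcal E$ whenever
$$\pi_{xy}(L(A))\cap\pi_{x'y}(L(A'))=\emptyset. \tag{1}$$
The bounds on the edge size and the running time follow from $|\mathcal A|\le\delta^{-O(1)}$ and $\omega=O(\delta^{-1}\log(1/\delta))$.

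Suppose that $\lambda$ satisfies all edges. The set $\{(x,f)\mid f(\lambda(x))=0\}$ has size $|V|/p\le\delta|V|$. If it missed a hyperedge, then $\lambda(y)$ would belong to both sets in (1). So it is a hitting set.

Conversely, suppose that some $I\subseteq V$ with $|I|\ge\delta|V|$ contains no hyperedge. We show that $\Phi$ is satisfiable. Let $I_x=\{f\mid(x,f)\in I\}$, and call $x$ *heavy* if $|I_x|\ge\frac\delta2|\mathcal A|$. At least a $\frac\delta2$-fraction of $X$ is heavy.

Fix a heavy $x$ and a set $B$ of at least $K$ labels. The number of zeros of a random $f$ in $B$ has mean $\mu=|B|/p\ge9/\delta$ and variance at most $\mu$. By Chebyshev's inequality, it is below $\mu/2$ with probability at most $4/\mu<\delta/2$. Hence some $f\in I_x$ vanishes on at least a $\frac1{2p}$-fraction of $B$.

Start with any function in $I_x$ and apply this observation repeatedly to the labels that remain. Since $R(1-\frac1{2p})^{\omega-1}\le1$, we obtain a nonempty set $A_x\subseteq I_x$ of size at most $\omega$ such that $L_x=L(A_x)$ has fewer than $K$ labels.

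As $I$ contains no hyperedge, $\pi_{xy}(L_x)$ and $\pi_{x'y}(L_{x'})$ intersect for all heavy neighbors $x,x'$ of a vertex $y$. Taking $x'=x$ shows that $L_x\neq\emptyset$. Label every heavy $x$ uniformly at random from $L_x$. For every $y$ with a heavy neighbor, fix one such neighbor $x'$ and label $y$ uniformly at random from $\pi_{x'y}(L_{x'})$.

Every edge at a heavy vertex is satisfied with probability at least $1/K^2$. Some labeling therefore satisfies a fraction of at least $\delta/(2K^2)>\sigma$ of the edges, and $\Phi$ is satisfiable. ∎

## B Analysis of the construction on the line

**Proof of Theorem 2.3.** Red, blue and green have $q=3N+3$ points each, and every edge color has $q+1$ points. All distances are integers. It thus suffices to show that cost at most $1$ is possible if and only if $\operatorname{vc}(G)\le\tau$.

Let $Q$ be a vertex cover of size at most $\tau$. For every even location $x$, we form three fairlets $f_x^-,f_x^0,f_x^+$, each with a red point from $x$. The fairlet $f_x^-$ takes blue and green from $x-1$, and $f_x^+$ takes both from $x+1$. The fairlet $f_x^0$ takes green from $x-1$ and blue from $x+1$. This uses every red, blue and green point once.

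Consider an edge $e=\{i,j\}$ with $i<j$. For $x\notin[2i,2j-2]$, all three fairlets take color $e$ from $x$. For $x\in[2i,2j-2]$, there are two cases.

- If $i\in Q$, then $f_x^0$ and $f_x^+$ take color $e$ from $x$, and $f_x^-$ takes it from $x-1$. As an exception, $f_{2i}^-$ takes the fourth point at $2i-2$.
- Otherwise $j\in Q$. Then $f_x^-$ and $f_x^0$ take color $e$ from $x$, and $f_x^+$ takes it from $x+1$. As an exception, $f_{2j-2}^+$ takes the fourth point at $2j$.

For $i\in Q$, assign $f_{2i-2}^+$ and $f_{2i}^-$ to the blue point of $f_{2i}^-$, which lies at $2i-1$. Assign every other fairlet with index $x$ to the red point of $f_x^0$. This solution is center-aware, has cost at most $1$, and uses at most $k$ centers.

Conversely, consider a solution of cost at most $1$. It covers all red, blue and green points. Suppose that some even location $x$ has no center. Then the clusters with centers to the left of $x$ contain exactly the blue and green points to the left of $x$. Among these, there is one more green point than there are blue points, contradicting fairness.

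So at most $\tau$ centers lie at odd locations. Suppose that for an edge $e=\{i,j\}$ with $i<j$, neither $2i-1$ nor $2j-1$ has a center. Then the $3(j-i)$ red points in $[2i,2j-2]$ are assigned to centers in this interval. These centers reach only the $3(j-i)-1$ points of color $e$ in $[2i-1,2j-1]$, again contradicting fairness. Hence the centers at odd locations yield a vertex cover. ∎

## C Analysis of the constructions on trees and in the plane

**Lemma C.1.** *In the frames of Section 2.2, every tip has distance at least $3$ from all locations outside its spoke.*

**Proof.** This is clear for the tree. In the plane, extend the pattern periodically in both directions. It is then invariant under translation by $(6,0)$ and under reflection in the lines $y=0$ and $x=1$. So it suffices to consider the tip $(-\frac12,3h)$.

Locations on the axis have integer coordinates, so their distance from this tip is at least $\|(\frac12,3h)\|=3$. Locations below the axis have vertical distance at least $4h>3$.

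The upper spoke at $(2,0)$ consists of the points $(2+\frac j6,jh)$ for $j=1,2,3$. Their horizontal distance from the tip is $\frac{15+j}6$, and their vertical distance is $(3-j)h$. The resulting distances are $\sqrt{11},3,3$ in $\ell_2$ and $\frac{13}3,\frac{11}3,3$ in $\ell_1$.

All other spokes above the axis lie in $\{x\le-\frac72\}$ or $\{x\ge\frac{11}2\}$, at horizontal distance at least $3$. ∎

**Proof of Theorem 2.4.** Choose a constant $\delta>0$ with $\beta(3+4\delta)\le4(1-\delta)$. Lemma 2.2 then runs in polynomial time. Let $g=|V|$, take four disjoint copies of the hypergraph, and identify their vertices with the $4g$ sites in $U$. Set $k=|F|+\lfloor4\delta g\rfloor$, which is at most $(3+4\delta)g$ for both frames.

If $\Phi$ is satisfiable, Lemma 2.1(a) with $C=F$ gives $\mathrm{OPT}\le1$.

Now consider any solution of cost less than $3$ with at most $\beta k$ centers. By Lemma C.1, each center reaches at most one tip. Lemma 2.1(b) yields a hitting set of size at most $\beta k\le(1-\delta)4g$, so $\Phi$ is satisfiable. An algorithm as in the theorem would therefore decide 3-SAT. ∎

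## D Analysis of the construction in three dimensions

### D.1 The gadget

We use a theorem of Eades, Symvonis, and Whitesides [10], which builds on work of Kolmogorov and Barzdin. Every graph with $N$ vertices and maximum degree at most $6$ can be drawn in polynomial time in a grid cube of side length $O(\sqrt N)$. In this drawing, vertices are grid points, and edges are grid paths that meet only in common endpoints.

**Proof of Lemma 2.5.** Take such a drawing of $G$ and scale it by $20$. Each unit grid edge becomes a *segment* of length $20$, and at most three segments meet in any point. We describe a segment in local coordinates in which its *axis* runs from $(0,0,0)$ to $(20,0,0)$. The first coordinate is the *offset*.

For each edge of $G$, we bend exactly one of its segments. We replace the part between offsets $7$ and $10$ by
$$(7,0,0),\ (7,1,0),\ (8,1,0),\ (9,1,0),\ (10,1,0),\ (10,0,0).$$
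Lattice points on the resulting paths are stations if their coordinate sum is even, and sites otherwise.

A straight segment has $10$ sites and a bent one has $11$. Every edge of $G$ thus becomes a path with an odd number $2j+1$ of edges, which increases the vertex cover number by exactly $j$. This gives properties 1 and 2. Note that within a segment, two path points at distance $1$ are neighbors on the path, and two sites at distance $2$ are consecutive sites.

*Placing the spokes.* Each site $u$ gets a signed coordinate direction $b_u$ orthogonal to the axis of its segment. Its knee is $u+b_u$ and its tip is $u+2b_u$. The sites at offsets $1,3,17,19$ are *outer*, and the others are *inner*. Inner sites alternate between $(0,0,1)$ and $(0,0,-1)$.

At an end $z$ of a segment, call a direction *free* if it is orthogonal to the axis and no segment leaves $z$ in that direction. At least two of the four orthogonal directions are free. The two outer sites near $z$ get distinct free directions, chosen so that the one at distance $3$ from $z$ differs from the next inner site. Consecutive sites of a segment now have different directions.

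We regard knees and tips as part of their segment. To prove property 3, let $x$ be a location and $u$ a site with $d(x,\operatorname{tip}(u))\le3$.

*Case 1: $x$ belongs to the segment of $u$.* We show that $x$ lies on the spoke of $u$ or is an endpoint of $u$. Write $x=\bar x+\xi$ with $\bar x$ on the path, where either $\xi=0$, or $\bar x$ is a site and $\xi\in\{b_{\bar x},2b_{\bar x}\}$. The offsets of $\bar x$ and $u$ differ by at most $3$.

If both lie on the axis, then $\bar x-u$ is parallel to the axis. Otherwise, both offsets lie in $[4,13]$. Then $\xi$ and $b_u$ use only the third coordinate, while $\bar x-u$ uses only the first two. Either way,
$$d(x,\operatorname{tip}(u))=d(\bar x,u)+\|\xi-2b_u\|_1 .$$
If $\xi=0$, this gives $d(x,u)\le1$, as claimed. If $\xi\ne0$ and $\bar x\ne u$, then the sites $\bar x$ and $u$ have distance $2$ by parity and are thus consecutive. Their directions differ, so $\|\xi-2b_u\|_1\ge3$, a contradiction.

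*Case 2: $x$ does not belong to the segment of $u$.* Every location is within distance $3$ of the axis of its segment, and disjoint axes are at least $20$ apart. So the segments of $x$ and $u$ share an end $z\ne x$. Take $z$ as the origin. Let $a\neq a'$ be the directions in which the two segments leave $z$, and let $y=\operatorname{tip}(u)$. Put $o=\langle x,a\rangle\ge1$ and $o'=\langle y,a'\rangle\ge1$. We claim that
$$d(x,y)\ge\min\{o,3\}+\min\{o',3\}. \tag{2}$$

If $a'=-a$, then $d(x,y)\ge o+o'$. Otherwise $a\perp a'$, and
$$d(x,y)\ge(o-\langle x,a'\rangle)+(o'-\langle y,a\rangle).$$
For $o\le4$ we have $\langle x,a'\rangle\le0$, because outer sites use free directions. For $o\ge5$ we have $\langle x,a'\rangle\le2$. So the first term is at least $\min\{o,3\}$. The second term is symmetric, and (2) follows.

Since $d(x,y)\le3$ and no site has offset $2$, inequality (2) forces $o'=1$ and $o\le2$. If $x$ were on the path, we would get $d(x,y)=\|oa-a'-2b_u\|_1=o+3\ge4$, because $a\notin\{a',b_u\}$. Hence $x$ is the knee or tip of the site $z+a$, and $u=z+a'$.

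Property 3 now follows. If $x$ is a station, only Case 1 applies, and $x$ is the common endpoint. If $x$ lies on the spoke of a site next to a segment end $z$, then $z$ is the common endpoint. Every other location is within distance $3$ of at most one tip. ∎

### D.2 The reduction

Dinur's quasi-linear PCP theorem [8], combined with the linear-size reductions of [19, 1], gives the following.

**Theorem D.1.** *There is a constant $c\in(0,1]$ and a polynomial-time algorithm that maps a 3-SAT formula $\Phi$ with $s$ clauses to an integer $\tau$ and a graph $G$ of maximum degree at most $3$ with $N\le s\,(\log s)^{O(1)}$ vertices. If $\Phi$ is satisfiable, then $\operatorname{vc}(G)\le\tau$. Otherwise, $\operatorname{vc}(G)\ge\tau+cN$.*

After deleting isolated vertices and taking disjoint copies, we may assume $N\ge s$. We may also assume that $G$ is connected. To this end, subdivide one edge of every component twice. Then join consecutive components by a new vertex that is adjacent to a new leaf and to one unused subdivision vertex of each. Every such step raises the vertex cover number by exactly $1$, and $N$ grows by a constant factor.

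**Proof of Theorem 2.6.** We may assume that $s$, and hence $N$, is sufficiently large. Apply Lemma 2.5 to $G$, and set $\tau'=\tau+\operatorname{vc}(G')-\operatorname{vc}(G)$. Let $S$ be the total number of stations and sites of $\Gamma$, so that $N\le S=O(N^{3/2})$. Apply Lemma 2.2 to the same formula $\Phi$ with
$$\delta=\frac{cN}{4S}=\Omega(N^{-1/2}).$$
Denote the result by $(V,\mathcal E)$, where $V=\{0,\ldots,|V|-1\}$.

*The frame.* Translate $\Gamma$ so that one of its stations is the origin. Let $\Delta=O(\sqrt N)$ be an even integer that exceeds the side length of its cube by at least $4$. For $v\in V$, let $\Gamma_v=\Gamma+(v\Delta,0,0)$. Distinct copies have distance at least $4$.

Add a *backbone* at the points $(j,0,0)$ for $0\le j<\Delta|V|$. It has stations at even $j$ and sites without spokes at odd $j$, and the root is $(1,0,0)$. The backbone may pass through the copies, and its stations and sites count as separate objects even where locations coincide.

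If a tip is within distance $3$ of the backbone, then its site is within distance $5$. By property 2, each copy has at most $b=O(\sqrt N)$ such tips.

*The instance.* For every $e\in\mathcal E$ and every way of choosing one site from each copy $\Gamma_v$ with $v\in e$, put the set of chosen sites into a family $\mathcal E'$. We use the instance defined by the frame and $\mathcal E'$, with
$$k=\big\lfloor(\tau'+\Delta+\delta S)\,|V|\big\rfloor .$$

*Satisfiable formulas.* Let $Q_0$ be a hitting set of $\mathcal E$ of size at most $\delta|V|$. Let $Q$ consist of all sites of the copies $\Gamma_v$ with $v\in Q_0$. This is a hitting set of $\mathcal E'$.

Let $C$ contain all stations of these copies, all stations of the backbone, and a vertex cover of $G'$ of size at most $\tau'$ in every other copy. Every site is adjacent to a station in $C$. The paths required by Lemma 2.1(a) exist, because $G'$ is connected and every copy has a station adjacent to a backbone site. Finally, $|C|+|Q|\le(\delta S+\Delta+\tau')|V|$. Hence $\mathrm{OPT}\le1$.

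*Unsatisfiable formulas.* Suppose that some solution has cost less than $4$. As distances are integers, its cost is at most $3$. Call $v\in V$ *served* if every tip of $\Gamma_v$ is within distance $3$ of a center.

The served vertices form a hitting set of $\mathcal E$. Otherwise, there is an edge $e$ such that each copy $\Gamma_v$ with $v\in e$ has a site whose tip is not reached. These sites form a member of $\mathcal E'$, contradicting Lemma 2.1(b). So more than $(1-\delta)|V|$ vertices are served.

Let $v$ be served. All but at most $b$ tips of $\Gamma_v$ are reached by centers that belong to $\Gamma_v$. Replace each such center by the station given by property 3, and add one endpoint for each of the at most $b$ remaining sites. The result is a vertex cover of $G'$. Therefore $\Gamma_v$ contains at least $\tau'+cN-b$ centers.

Since $\tau'+cN\le\operatorname{vc}(G')\le S$, the total number of centers is at least
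$$(1-\delta)(\tau'+cN-b)|V|\ \ge\ (\tau'+cN-b-\delta S)|V|\ \ge\ k+\Big(\frac{cN}2-b-\Delta\Big)|V| .$$
This exceeds $k$ because $b+\Delta=O(\sqrt N)$, a contradiction. Hence $\mathrm{OPT}\ge4$.

*Running time.* The hypergraph $(V,\mathcal E)$ is computed in time $2^{O(\sqrt N\log^2N)}$. Each of its edges gives rise to at most $S^{O(\sqrt N\log N)}$ members of $\mathcal E'$. The whole instance is thus constructed in time
$$2^{O(\sqrt N\log^2N)}\le 2^{\sqrt s\,(\log s)^{O(1)}} .$$
A polynomial-time $(4-\varepsilon)$-approximation would decide $\Phi$ in time $2^{o(s)}$, contradicting ETH. ∎

## E Analysis of the algorithms

**Lemma E.1.** *The value $\nu_r(a,b)$ and corresponding fairlets can be computed in polynomial time.*

**Proof.** For every location $c$ of $P\cap[a,b]$, let $Z_c\in\mathbb Z_{\ge0}$ be the number of fairlets that we wish to place within distance $r$ of $c$. It is necessary that
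$$\sum_{x\le c\le y}Z_c\ \le\ \min_i\left\lfloor\frac{|H_i\cap[x-r,y+r]|}{t_i}\right\rfloor\qquad\text{for all locations }x\le y\text{ in }[a,b]. \tag{3}$$

These conditions are also sufficient. For any set of locations $c$, the union of the intervals $[c-r,c+r]$ splits into disjoint intervals of the form $[x-r,y+r]$. Summing (3) over these intervals gives Hall's condition for assigning $t_iZ_c$ points of color $i$ to every $c$. The fairlets are then found by one matching computation per color.

Every row of (3) has consecutive ones, so the constraint matrix is totally unimodular. We can therefore maximize $\sum_cZ_c$ by linear programming. ∎

**Proof of Theorem 3.1.** Shortest chains are found greedily, and $\nu_r$ is computed by Lemma E.1. Step 1 is a dynamic program over the last endpoint $b_j$ and the number of centers used.

For $r=\mathrm{OPT}$, split the sorted optimal centers at all gaps larger than $2r$. Each part is a chain, and its clusters contain at most $\nu_r(a_j,b_j)$ fairlets, where $a_j$ and $b_j$ are its ends. So the maximum in Step 1 is at least $q$, and the algorithm stops at some $r\le\mathrm{OPT}$.

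The intervals $[a_j-r,b_j+r]$ are disjoint, and hence so are the selected fairlets. Each fairlet lies within distance $r$ of a point in some $[a_j,b_j]$. That point is within distance $r$ of a point of the chain. The cost is thus at most $2r$. ∎

**Proof of Theorem 3.2.** By [4, Corollary C.2], one can compute $|H_1|$ disjoint fairlets in which every point is within distance $2\,\mathrm{OPT}$ of the fairlet's point from $H_1$. Given centers that cover $H_1$ with radius at most $\mathrm{OPT}$, we assign each fairlet along with this point. The cost is at most $3\,\mathrm{OPT}$.

Covering $H_1$ with radius $r$ means hitting the balls of radius $r$ around $H_1$ by points of $P$. For $r=\mathrm{OPT}$, the optimal centers show that $k$ points suffice. A smallest such set can be found in polynomial time on trees [16]. For disks, and for translates of a square, it can be approximated within any fixed factor $\beta>1$ [18]. We use the smallest pairwise distance $r$ for which the respective algorithm returns at most $k$ or $\beta k$ points. Then $r\le\mathrm{OPT}$. ∎
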